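\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Low}{\mathcal{L}}

\title{Thresholding Bandit with Optimal Aggregate Regret:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the fixed-budget thresholding bandit problem, in which a learner is charged for each arm that it places on the wrong side of a threshold. Tao, Blanco, Peng and Zhou proved a regret bound which shows that their Logarithmic-Sample Algorithm (LSA) is instance-wise optimal up to constants. We give a proof of about one page that uses only Markov's inequality and a maximal form of Hoeffding's inequality. The proof applies to the unmodified algorithm, improves both constants in the bound, and allows every positive value of the tuning parameter.
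\end{abstract}

\section{Introduction}

In a stochastic \emph{Multi-Armed Bandit} problem, a learner samples adaptively from $K$ unknown distributions, called arms. The \emph{Thresholding Bandit Problem} (TBP) gives the learner $T$ samples and then asks which arms have mean at least a known threshold $\theta$. The expected number of wrong answers is the \emph{aggregate regret}. The best division of the budget depends on the unknown gaps between the means and $\theta$. Arms far from $\theta$ need few samples, and arms extremely close to it are not worth many.

Tao, Blanco, Peng and Zhou~\cite{TBPZ} showed that a simple index rule, LSA, does as well up to constants as a learner who is told the gaps. In this paper we give a simpler proof of their main theorem, the regret upper bound for LSA.

\paragraph{Related Work.}
Locatelli, Gutzeit and Carpentier~\cite{LGC} introduced the APT algorithm, which targets the probability of making any error at all. LSA adds a logarithmic term to the index of APT. We know of two analyses of it.

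The original analysis~\cite{TBPZ} studies the first time at which each index exceeds a level $C$. It proves an exponential tail for each such time, controls their sum by an inequality of Janson~\cite{Janson}, and deduces that all indices are likely to exceed $C$ simultaneously. It then bounds the regret conditionally on that event, using a purpose-built Variable Confidence Level Bound, and sums over a sequence of levels.

Ouhamma, Degenne, Gaillard and Perchet~\cite{ODGP} treat a general class of index rules, again through the tails of first-passage times. They use one level for each arm under study, an idea that we adopt. Their rate of decay as $T\to\infty$ is much better than that of~\cite{TBPZ} or ours. However, their bound carries a factor $T$ ($\sqrt T$ after tuning the levels), and their algorithm reports the labels from the round in which the smallest index peaked. Their result therefore does not give the theorem of~\cite{TBPZ}, which concerns the labels at round $T$ and has a prefactor independent of $T$.

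\paragraph{Our Results and Contributions.}
Theorem~\ref{thm:upper} contains the main theorem of~\cite{TBPZ}, including its explicit constants (Remark~\ref{rem:compare}). The proof rests on one observation: while some arm has a low index, \emph{every} pull is made at a low index. A misclassified arm has probably had a low index throughout the game. On the other hand, there are probably too few low indices to use up the budget, as we show by counting them and applying Markov's inequality.

This count replaces the first-passage times, their tail estimates and the concentration inequality for their sum. There is also no conditioning and no summation over levels.

The individual techniques are familiar. Counting the pulls beyond a quota comes from the analysis of UCB~\cite{ACF}, and Markov's inequality takes the place of a union bound over arms in the analysis of Sequential Halving~\cite{KKS}. Our single-arm lemma uses a dyadic union bound whose confidence level varies with the scale. That idea is taken from~\cite{TBPZ} and goes back to the analysis of MOSS~\cite{AB}. We apply it directly to the index, so that one event controls both the early indices and the final label.

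\paragraph{Organization.}
Sections~\ref{sec:formulation} and~\ref{sec:algorithm} describe the problem and the algorithm. Section~\ref{sec:upper} states the theorem and its two lemmas. The whole proof is in Appendix~\ref{app:proofs}, and the standard inequality it uses is in Appendix~\ref{app:tools}. Appendices~\ref{app:program} and~\ref{app:lower} serve only for the comparison with the lower bound.

\section{Problem Formulation and Notation}\label{sec:formulation}

Fix a threshold $\theta\in(0,1)$ and a set of arms $S=\{1,\dots,K\}$. Arm $i$ has i.i.d.\ rewards $X_{i,1},X_{i,2},\ldots\in[0,1]$ with mean $\theta_i$, and its \emph{gap} is $\Delta_i=|\theta_i-\theta|$. We regard these infinite sequences as drawn in advance, with the $n$-th pull of arm $i$ revealing $X_{i,n}$. For integers $n\ge1$, put
\[
\hat\theta_{i,n}=\frac1n\sum_{s=1}^nX_{i,s},\qquad \hat\Delta_{i,n}=|\hat\theta_{i,n}-\theta|.
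\]
Let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. After round $T$, an algorithm $\mathbb A$ declares for each $i$ whether $\theta_i\ge\theta$. Its aggregate regret is
\[
\Reg^{\mathbb A}(T)=\sum_{i\in S}\Pr(\text{arm $i$ is misclassified}).
\]
We read $\ln\Delta_i^{-1}$ as $+\infty$ when $\Delta_i=0$.

\section{The Algorithm}\label{sec:algorithm}

Given a parameter $\alpha>0$, the \emph{index} of arm $i$ after $n\ge1$ samples is
\[
\xi_{i,n}=\alpha n\hat\Delta_{i,n}^2+\tfrac12\ln n .
\]
LSA~\cite{TBPZ} runs as follows.
\begin{enumerate}
\item In the first $K$ rounds, take one sample from every arm.
\item In each round $t=K+1,\dots,T$, pull an arm $i$ whose current index $\xi_{i,T_i(t-1)}$ is smallest, breaking ties arbitrarily.
\item Declare $\theta_i\ge\theta$ exactly when $\hat\theta_{i,T_i(T)}\ge\theta$.
\end{enumerate}

\section{Regret Upper Bound for LSA}\label{sec:upper}

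The bound is expressed through the reference allocation $\{\lambda_i\}_{i\in S}$ of~\cite{TBPZ}. Let
\[
\rho=\tfrac12\max\{40/\alpha+1,\,40\},\qquad\text{so that}\quad \rho\ge20\quad\text{and}\quad\alpha\rho\ge20,
\]
and assume $T\ge2\rho K$. Define
\begin{equation}\label{eq:lambda}
\lambda_i=
\begin{cases}
e^{2\Lambda}&\text{if }\Lambda\le\ln\Delta_i^{-1},\\[1ex]
\dfrac{\Lambda-\ln\Delta_i^{-1}+\alpha}{\alpha\Delta_i^2}&\text{if }\Lambda>\ln\Delta_i^{-1},
\end{cases}
\qquad\text{where $\Lambda\ge0$ solves}\quad 2\rho\sum_{i\in S}\lambda_i=T.
\end{equation}
There is exactly one such $\Lambda$, because $\sum_i\lambda_i$ increases strictly and continuously from $K$ to infinity as $\Lambda$ runs over $[0,\infty)$.

In the first case of~\eqref{eq:lambda} we have $\lambda_i\Delta_i^2\le1$ and $\frac12\ln\lambda_i=\Lambda$. In the second we have $\lambda_i>\Delta_i^{-2}\ge1$ and $\alpha\lambda_i\Delta_i^2+\ln\Delta_i^{-1}=\Lambda+\alpha$. Hence
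\begin{align}
\lambda_i\ge1\quad\text{and}\quad\alpha\lambda_i\Delta_i^2+\tfrac12\ln\lambda_i&\ge\Lambda&&\text{for every }i,\label{eq:all}\\
\alpha\lambda_i\Delta_i^2+\ln\Delta_i^{-1}&=\Lambda+\alpha&&\text{whenever }\lambda_i\Delta_i^2>1.\label{eq:easy}
\end{align}

\begin{theorem}\label{thm:upper}
Let $\alpha>0$ and $T\ge\max\{40/\alpha+1,40\}\cdot K$. Then LSA misclassifies each arm $i$ with probability at most $(3+24\alpha)\exp(-\lambda_i\Delta_i^2/6)$. In particular,
\[
\Reg^{\rm LSA}(T)\le(3+24\alpha)\sum_{i\in S}\exp\left(-\frac{\lambda_i\Delta_i^2}{6}\right).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
With the same $\lambda_i$ and the same condition on $T$, Theorem~1 of~\cite{TBPZ} states for $0<\alpha\le8$ that
\[
\Reg^{\rm LSA}(T)\le\Phi(\alpha)\sum_{i\in S}\exp\left(-\frac{\lambda_i\Delta_i^2}{10}\right),
\qquad
\Phi(\alpha)=\frac{9.3}{1-2^{-1/(8\alpha)}}\exp\left(\frac{2.1\alpha-\ln\alpha-0.5}{4\alpha}\right).
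\]
Since $\ln\alpha\le\alpha-1$ and $1-2^{-1/(8\alpha)}\le\min\{1,1/(8\alpha)\}$, we have
\[
\Phi(\alpha)\ge9.3\max\{1,8\alpha\}\ge3+24\alpha.
\]
Thus Theorem~\ref{thm:upper} implies that statement in full. At $\alpha=1/20$, the value used in~\cite{TBPZ} to deduce optimality, the prefactor falls from about $5\cdot10^6$ to $4.2$.
\end{remark}

\begin{remark}\label{rem:optimal}
For the given gaps, let $\mathscr P_c(U)$ be the minimum of $\sum_i\exp(-cs_i\Delta_i^2)$ over real $s_i\ge0$ with $\sum_is_i=U$. For $\alpha\le1/12$, Theorem~\ref{thm:upper} and Lemma~\ref{lem:program} give
\[
\Reg^{\rm LSA}(T)\le6\,\mathscr P_{16}\left(\frac{\alpha T}{16\rho}\right).
\]
Up to constant factors in the regret and in the budget, this equals the lower bound $\frac14\mathscr P_{16}(T)$ of Theorem~\ref{thm:lower}. We thereby recover the instance-wise asymptotic optimality of LSA.
\end{remark}

The proof of Theorem~\ref{thm:upper} has two steps. The first says that LSA rarely spends its whole budget on low indices. For $x\ge1$, define the level $C_x$ and the event $\Low_x$ by
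\begin{gather*}
C_x=\Lambda+\tfrac12\ln\rho-\alpha x,\\
\Low_x=\{\text{in each round $K+1,\dots,T$, the chosen arm has index at most $C_x$ when chosen}\}.
\end{gather*}

\begin{lemma}\label{lem:count}
For every $x\ge1$, we have $\Pr(\Low_x)\le e^{-x}$.
\end{lemma}

The idea is to give arm $j$ a quota of $\rho\lambda_j$ pulls, which accounts for half of the budget. Beyond its quota, an arm with a small gap cannot have a low index, because of the logarithmic term. An arm with a large gap can, but only if its mean is badly estimated.

The second step concerns one reward sequence and does not involve the sampling rule. It gives a sample size before which the index is low and after which the label is right.

\begin{lemma}\label{lem:arm}
Let $\Delta_i>0$, $x>0$ and $m=x/(2\Delta_i^2)$. With probability at least $1-(2+24\alpha)e^{-x}$, both of the following hold:
\begin{enumerate}
\item[(a)] $|\hat\theta_{i,n}-\theta_i|<\Delta_i$ for all $n\ge m$;
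\item[(b)] $\xi_{i,n}\le4\alpha x+\frac12\ln(2m)$ for all $1\le n<m$.
\end{enumerate}
\end{lemma}

For $x=\lambda_i\Delta_i^2/6$, either the claimed bound for arm $i$ is trivial or the level in~(b) lies below $C_x$. In the latter case, an error on arm $i$ requires that (a) or (b) fails, or that $\Low_x$ occurs. Appendix~\ref{app:proofs} gives the details.

\section{Conclusion}

We have derived the regret bound for LSA from a first-moment count of low indices and a union bound for a single arm. The sampling rule enters only once, to say that the chosen index never exceeds the index of the arm under study. We have kept the allocation of~\cite{TBPZ} so that the two theorems can be compared directly, and have not tried to reach the sharper large-budget rate of~\cite{ODGP}.

\appendix

\section{Probability Tools}\label{app:tools}

The following form of Hoeffding's inequality is standard; see~\cite{HRMS} for its history and generalizations.

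\begin{prop}\label{prop:hoeffding}
Let $X_1,X_2,\ldots\in[0,1]$ be i.i.d.\ with mean $\mu$, and let $\bar X_n$ be the average of the first $n$. For all real $m,\epsilon>0$,
\[
\Pr\left(\exists n\ge m:\ |\bar X_n-\mu|\ge\epsilon\right)\le2\exp(-2m\epsilon^2).
\]
\end{prop}

\begin{proof}
Hoeffding's lemma~\cite{Hoeffding} states that $\E e^{s(X_1-\mu)}\le e^{s^2/8}$ for all real $s$. So for either sign, $M_n=\exp(\pm4\epsilon n(\bar X_n-\mu)-2n\epsilon^2)$ is a nonnegative supermartingale with $M_0=1$. On the event in question, one of these two processes reaches $\exp(2m\epsilon^2)$. By Ville's inequality~\cite{Ville}, a nonnegative supermartingale started at $1$ reaches a level $a$ with probability at most $1/a$.
\end{proof}

\section{Properties of \texorpdfstring{$\mathscr P_c$}{Pc}}\label{app:program}

This comparison is due to~\cite{TBPZ} and is needed only for Remark~\ref{rem:optimal}.

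\begin{lemma}\label{lem:program}
$\sum_{i\in S}\exp(-2\alpha\lambda_i\Delta_i^2)\le e^{2\alpha}\mathscr P_{2\alpha}\bigl(T/(2\rho)\bigr)=e^{2\alpha}\mathscr P_{16}\bigl(\alpha T/(16\rho)\bigr)$.
\end{lemma}

\begin{proof}
Put $\delta_i=\max\{\Delta_i,e^{-\Lambda}\}$ and $f_i(s)=\exp(-2\alpha s\delta_i^2)$. Both cases of~\eqref{eq:lambda} give $\alpha\lambda_i\delta_i^2=\Lambda+\alpha+\ln\delta_i$ and $\lambda_i\delta_i^2\le\lambda_i\Delta_i^2+1$. By the identity, $f_i'(\lambda_i)=-2\alpha e^{-2\Lambda-2\alpha}$ is the same for all $i$. Convexity then shows that, for any $s_i\ge0$ with $\sum_is_i=\sum_i\lambda_i$,
\[
e^{-2\alpha}\sum_i\exp(-2\alpha\lambda_i\Delta_i^2)\le\sum_if_i(\lambda_i)\le\sum_if_i(s_i)\le\sum_i\exp(-2\alpha s_i\Delta_i^2).
\]
This proves the inequality. The equality follows by multiplying each $s_i$ by $\alpha/8$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:proofs}

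\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix an arm $i$ and let $x=\lambda_i\Delta_i^2/6$. If $x\le\ln3$, the claimed bound exceeds $1$, so assume $x>\ln3>40/39$. Then~\eqref{eq:easy} gives $\ln\Delta_i^{-1}=\Lambda+\alpha-6\alpha x$. With $m=x/(2\Delta_i^2)$, we obtain
\[
4\alpha x+\tfrac12\ln(2m)-C_x=\alpha(1-x)+\tfrac12\ln\frac x\rho\le\alpha\left(1-x+\frac x{40}\right)<0,
\]
where we used $\ln(x/\rho)\le x/\rho\le\alpha x/20$.

Suppose that (a) and (b) of Lemma~\ref{lem:arm} hold and that arm $i$ is misclassified. By~(a), $T_i(T)<m$. By~(b) and the display above, the index of arm $i$ is at most $C_x$ at the start of every round $K+1,\dots,T$. Since LSA always chooses a smallest index, $\Low_x$ occurs. Lemmas~\ref{lem:arm} and~\ref{lem:count} therefore give
\[
\Pr(\text{arm $i$ is misclassified})\le(2+24\alpha)e^{-x}+\Pr(\Low_x)\le(3+24\alpha)e^{-x}.\qedhere
\]
\end{proof}

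\subsection{Proof of Lemma~\ref{lem:count}}

\begin{proof}
Let $N$ be the number of pairs $(j,n)$ with $n\ge\rho\lambda_j$ and $\xi_{j,n}\le C_x$.

Label each of the $T$ pulls by $(j,n)$, where $j$ is the arm pulled and $n\ge0$ is its number of earlier pulls. The labels are distinct. At most $\lceil\rho\lambda_j\rceil\le(\rho+1)\lambda_j$ labels of arm $j$ have $n<\rho\lambda_j$, and these include its initial pull. On $\Low_x$, all the remaining labels are counted by $N$. Since $T=2\rho\sum_j\lambda_j$, it follows that
\begin{equation}\label{eq:many}
N\ge(\rho-1)\sum_j\lambda_j\ge2\sum_j\lambda_j\qquad\text{on }\Low_x.
\end{equation}

We next bound $\E N$. If $(j,n)$ is counted, then by~\eqref{eq:all},
\[
\alpha n\hat\Delta_{j,n}^2+\tfrac12\ln(\rho\lambda_j)\le\xi_{j,n}\le C_x\le\alpha\lambda_j\Delta_j^2+\tfrac12\ln(\rho\lambda_j)-\alpha x,
\]
and so
\[
n\hat\Delta_{j,n}^2+x\le\lambda_j\Delta_j^2.
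\]
This has two consequences. First, only arms with $\Delta_j^2\ge x/\lambda_j$ can contribute to $N$. Second, as $n\ge16\lambda_j$, a counted pair has $\hat\Delta_{j,n}\le\Delta_j/4$, and hence $|\hat\theta_{j,n}-\theta_j|\ge3\Delta_j/4$. For an arm that can contribute and a fixed $n$, Proposition~\ref{prop:hoeffding} bounds the probability of this deviation by $2\exp(-9n\Delta_j^2/8)\le2\exp(-nx/\lambda_j)$. Since $n\ge\rho\lambda_j$ implies $n-1\ge\lambda_j$,
\[
\E N\le\sum_j\sum_{n\ge\rho\lambda_j}2e^{-nx/\lambda_j}\le\sum_j\int_{\lambda_j}^\infty2e^{-sx/\lambda_j}\,ds=\frac{2e^{-x}}x\sum_j\lambda_j.
\]
By~\eqref{eq:many} and Markov's inequality, $\Pr(\Low_x)\le e^{-x}/x\le e^{-x}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arm}}

\begin{proof}
For integers $k\ge0$, let $m_k=2^{-k}m$ and define $\epsilon_k>0$ by $2m_k\epsilon_k^2=x+k/(12\alpha)$. Then $\epsilon_k\ge\epsilon_0=\Delta_i$. By Proposition~\ref{prop:hoeffding}, the event
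\[
|\hat\theta_{i,n}-\theta_i|<\epsilon_k\qquad\text{for all $k\ge0$ and all $n\ge m_k$}
\]
fails with probability at most $2e^{-x}\sum_{k\ge0}e^{-k/(12\alpha)}\le2e^{-x}(1+12\alpha)$. Assume that it holds.

The case $k=0$ is~(a). For~(b), given $1\le n<m$, choose $k\ge1$ with $m_k\le n<2m_k$. Then $\hat\Delta_{i,n}\le\Delta_i+\epsilon_k\le2\epsilon_k$, so
\[
\xi_{i,n}\le8\alpha m_k\epsilon_k^2+\tfrac12\ln(2m_k)=4\alpha x+\tfrac12\ln(2m)+k\left(\frac13-\frac{\ln2}2\right).
\]
The last term is negative because $\ln2>2/3$.
\end{proof}

\section{The Lower Bound}\label{app:lower}

To complete Remark~\ref{rem:optimal}, we recall the lower bound of Tao et al.\ and their argument for it. The proof of Theorem~\ref{thm:upper} does not use it.

\begin{theorem}[\cite{TBPZ}]\label{thm:lower}
Let $\theta=1/2$ and $\Delta_1,\dots,\Delta_K\in(0,1/4]$. Every algorithm with budget $T$ has aggregate regret at least $\frac14\mathscr P_{16}(T)$ on some instance with these gaps.
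\end{theorem}

\begin{proof}
For $\sigma\in\{\pm1\}^K$, let $P_\sigma$ be the law of the game when arm $i$ is Bernoulli with mean $\frac12+\sigma_i\Delta_i$, and let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. When two instances differ in one arm, their divergence is the expected number of pulls of that arm times the divergence of one sample~\cite[Lemma~15.1]{LS}. Thus
\[
D_{\rm KL}(P_\sigma\|P_{\sigma^i})=\E_\sigma[T_i(T)]\cdot2\Delta_i\ln\frac{1+2\Delta_i}{1-2\Delta_i}\le16\Delta_i^2\,\E_\sigma[T_i(T)].
\]
The Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS} states that $P(A)+Q(\overline A)\ge\frac12\exp(-D_{\rm KL}(P\|Q))$ for every event $A$. So the probabilities of misclassifying arm $i$ under $P_\sigma$ and $P_{\sigma^i}$ add up to at least $\frac12\exp(-16\Delta_i^2\,\E_\sigma[T_i(T)])$. Sum over $i$ and average over $\sigma$. Since $\sum_i\E_\sigma[T_i(T)]=T$, twice the average regret is at least $\frac12\mathscr P_{16}(T)$.
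\end{proof}

\end{document}
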